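\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\hI{\widehat I}
\def\Pr{\mathbb P}
\def\Q{\mathbb Q}
\def\E{\mathbb E}
\def\reals{\mathbb R}
\def\V{{\rm Var}}
\def\ind{\mathbb I}
\def\cK{{\cal K}}
\def\tO{\widetilde{O}}

\title{A Short Analysis of the Fixed $k$ KSG Information Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimator of Kraskov, St\"ogbauer and Grassberger (KSG) is a standard tool for measuring mutual information from continuous samples. Gao, Oh and Viswanath showed, under regularity assumptions, that with a fixed number $k$ of neighbors it is consistent, with bias $\tO(N^{-1/d})$ and variance $\tO(1/N)$ for $N$ samples in total dimension $d$. We give a short, self-contained proof of this theorem, which also covers their bias-improved and truncated variants. The proof does not pass through entropy estimation. It rests on one conditional expectation and on the fact that nearest neighbor balls have bounded overlap, which we apply to the grid of all pairs $(X_j,Y_l)$. It also gives a stronger result: for every $k\ge1$, the estimator converges almost surely for every joint density with finite mutual information.
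\end{abstract}

\section{Introduction}

Mutual information quantifies the dependence between two random vectors, and in applications it has to be estimated from samples. For continuous data a common choice is the KSG estimator \cite{KSG}. It finds the distance from each sample to its $k^{\rm th}$ nearest neighbor ($k$-NN) in the joint space, and counts the samples within that distance in each marginal space. The integer $k$ is small and does not grow with the sample size.

The basic guarantee for this estimator is due to Gao, Oh and Viswanath \cite{GOV}. They write it as a signed sum of three entropy estimators, one of which is the Kozachenko--Leonenko (KL) estimator \cite{KL}, and analyze the three separately. This takes three auxiliary theorems and fourteen lemmas. Much of that work controls the logarithm of the $k$-NN distance, which appears in each of the three terms and cancels in their sum. The aim of this paper is a proof in which that logarithm never appears.

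\bigskip\noindent
{\bf Main results.}
\begin{itemize}
\item We reprove the main theorem of \cite{GOV}, which is Theorem 2 there and is stated formally as Theorems 6--8. For the KSG estimator we need four short lemmas. A fifth extends consistency to the bias-improved (BI-KSG) estimator of \cite{GOV}.
\item Each part comes out stronger. Consistency needs only a density with finite mutual information. The bias and variance bounds have smaller logarithmic factors, and hold with or without truncation. There is no restriction on $k$.
\end{itemize}

\subsection{KSG Estimator and its Variants}

Let $Z=(X,Y)\in\reals^{d_x}\times\reals^{d_y}$ have density $f$ with marginals $f_X$ and $f_Y$, and put $d=d_x+d_y$. The mutual information is
\[
I(X;Y)=\E[\lambda(Z)],\qquad \lambda(x,y)=\log\frac{f(x,y)}{f_X(x)f_Y(y)} .
\]
Since $\E[e^{-\lambda(Z)}]\le1$, it is finite exactly when $\lambda(Z)$ is integrable. Given i.i.d.\ samples $Z_i=(X_i,Y_i)$, $1\le i\le N$, let $\rho_i$ be the $k^{\rm th}$ smallest of the distances $\|Z_j-Z_i\|$, $j\ne i$. Following \cite{GOV}, set
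\[
n_{x,i}=\#\{j\ne i:\|X_j-X_i\|\le\rho_i\},\qquad
n_{y,i}=\#\{j\ne i:\|Y_j-Y_i\|\le\rho_i\}.
\]
Write $B(v,r)$ for the closed ball, $c_q$ for the volume of the unit ball of $\reals^q$, $\kappa=c_{d_x}c_{d_y}/c_d$, and $\psi$ for the digamma function. Both estimators have the form
\begin{equation}\label{eq:def}
\hI=\frac1N\sum_{i=1}^N\iota_i,\qquad
\iota_i=\psi(k)+\log(\kappa N)-\varphi(n_{x,i})-\varphi(n_{y,i}).
\end{equation}
KSG uses the $\ell_\infty$ norm, for which $\kappa=1$, and $\varphi(n)=\psi(n+1)$. BI-KSG uses the $\ell_2$ norm and $\varphi(n)=\log n$. Everything below refers to both unless we say otherwise. All we need about $\varphi$ is that for integers $n\ge1$,
\begin{equation}\label{eq:phi}
\log n\le\varphi(n)\le\log(n+1),\qquad 0\le\varphi(n+1)-\varphi(n)\le 1/n .
\end{equation}
For a fixed $\delta>0$, the truncated estimator of \cite{GOV} is
\[
\hI_{\rm t}=\frac1N\sum_{i=1}^N\iota_i\,\ind\{\rho_i\le a_N\},\qquad
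a_N=\Big(\frac{(\log N)^{1+\delta}}{N}\Big)^{1/d}.
\]
Throughout, $k\ge1$ is fixed and $N\ge2k+2$. The letter $C$ denotes a constant that may change from line to line. It depends only on $k$, on the dimensions and, when Assumption \ref{ass} is in force, on the constants there. Since the counts lie between $1$ and $N-1$, we always have $|\iota_i|\le C\log N$.

\bigskip\noindent
{\bf Main result.} Informally, with $\tO$ hiding powers of $\log N$, we prove the following.
\begin{theorem}\label{thm:short}
If $I(X;Y)$ is finite, then $\hI$ converges to it. For the densities considered in \cite{GOV}, both $\hI$ and $\hI_{\rm t}$ have bias $\tO(N^{-1/d})$ and variance $\tO(1/N)$.
\end{theorem}
The proof has two ideas.
\begin{enumerate}
\item Given $Z_i$ and $\rho_i$, the mean of $\iota_i$ is the sum of $\lambda(Z_i)$, a distribution-free term of mean $O(1/N)$, and an explicit remainder. The remainder tends to zero by Lebesgue differentiation, and smoothness gives it a rate.
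\item To take expectations without smoothness, we need tail bounds for $\iota_i$. Now $\iota_i$ is within a constant of $-\log(n_{x,i}n_{y,i}/N)$, and $n_{x,i}n_{y,i}$ counts points of the \emph{grid} $\{(X_j,Y_l)\}$ near $Z_i$. Double counting on this grid bounds both tails.
\end{enumerate}

\subsection{Outline of this paper}

Section \ref{sec:results} gives the formal statements, and Section \ref{sec:tools} presents the two lemmas behind them. Section \ref{sec:related} discusses earlier work and what we borrow from it. Sections \ref{sec:cons} through \ref{sec:toolproofs} contain the proofs. Beyond textbook probability, they use only the Lebesgue differentiation theorem and McDiarmid's inequality.

\section{KSG Estimator: Formal Guarantees}\label{sec:results}

\subsection{Consistency}

\begin{theorem}\label{thm:cons}
For every $k\ge1$ and every density $f$ with $I(X;Y)<\infty$, we have $\hI\to I(X;Y)$ almost surely and in mean square.
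\end{theorem}

Theorem 6 of \cite{GOV} asserts convergence in probability for $k>\max\{d_x/d_y,d_y/d_x\}$. It assumes that $\int f|\log f|<\infty$, that both conditional densities are bounded by some $C'$, and that $f$ has a bounded Hessian. The first two conditions give $\lambda\le2\log C'-\log f$ and hence $I(X;Y)<\infty$. So Theorem \ref{thm:cons} contains that result.

\subsection{Convergence rate}

Let $H^{d-1}$ be Hausdorff measure, defined through sums of $({\rm diam})^{d-1}$ over fine covers, and let $H_f$ be the Hessian of $f$.

\begin{assumption}\label{ass}
The following hold with finite constants, where $C_0>0$.
\begin{itemize}
\item[$(i)$] Almost everywhere, $f\le C_a$, $\;f_{Y|X},f_{X|Y}\le C_e$, and $f_X,f_Y\le C_f$.
\item[$(ii)$] $\E[e^{-bf(Z)}]\le C_ce^{-C_0b}$ for every $b>1$.
\item[$(iii)$] Outside a set $\Sigma$ with $H^{d-1}(\Sigma)\le C_g$, the density $f$ is twice differentiable and $\|H_f\|_2\le C_d$.
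\end{itemize}
\end{assumption}

This is part of Assumption 3 of \cite{GOV}. Our $(i)$ collects its items $(a)$, $(e)$ and $(f)$, our $(ii)$ is its item $(c)$, and our $(iii)$ collects $(d)$ and $(g)$. Its items $(b)$ and $(h)$ are not needed. The density may jump across $\Sigma$, as a uniform density does at the boundary of its support.

\begin{theorem}\label{thm:bias}
Under Assumption \ref{ass}, for every $k\ge1$ and $\delta>0$,
\[
\big|\E[\hI]-I(X;Y)\big|+\big|\E[\hI_{\rm t}]-I(X;Y)\big|
=O\Big(\frac{(\log N)^{1+1/d}}{N^{1/d}}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:var}
For every density $f$, every $k\ge1$ and every $\varepsilon>0$,
\[
\V[\hI]\le\frac{C(\log N)^2}{N},\qquad
\Pr\big(|\hI-\E[\hI]|>\varepsilon\big)\le2\exp\Big\{-\frac{N\varepsilon^2}{C(\log N)^2}\Big\}.
\]
The same bounds hold for $\hI_{\rm t}$.
\end{theorem}

Theorems 7 and 8 of \cite{GOV} concern $\hI_{\rm t}$. They have the same powers of $N$, with the larger factors $(\log N)^{(1+\delta)(1+1/d)}$ and $(\log\log N)^2(\log N)^{(2k+2)(1+\delta)}$. Adding the squared bias to the variance gives the $\ell_2$ error.

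\begin{corollary}
Under Assumption \ref{ass}, both $\hI$ and $\hI_{\rm t}$ have mean squared error
\[
O\Big(\frac{(\log N)^{2+2/d}}{N^{2/d}}+\frac{(\log N)^2}{N}\Big).
\]
For $d_x=d_y=1$ this is $O((\log N)^3/N)$.
\end{corollary}

\section{Ball Masses and Ball Overlaps}\label{sec:tools}

The summands in \eqref{eq:def} are identically distributed, so for the bias it suffices to study the first. We drop its index and write $Z,\rho,n_x,n_y,\iota$.

\bigskip\noindent
{\bf Masses.} For a density $g$, let $g^r(v)$ be its average over $B(v,r)$. The probability masses of the $k$-NN ball and of its two projections, multiplied by $N$, are
\[
T=Nc_d\rho^df^\rho(Z),\qquad
S_x=Nc_{d_x}\rho^{d_x}f_X^\rho(X),\qquad
S_y=Nc_{d_y}\rho^{d_y}f_Y^\rho(Y).
\]
Define the remainder $R$ by
\begin{equation}\label{eq:R}
\E[\,\iota\mid Z,\rho\,]=\lambda(Z)+\big(\psi(k)-\log T\big)+R ,
\end{equation}
and put
\[
\Delta=\Big|\log\frac{f^\rho(Z)}{f(Z)}\Big|
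+\Big|\log\frac{f_X^\rho(X)}{f_X(X)}\Big|
+\Big|\log\frac{f_Y^\rho(Y)}{f_Y(Y)}\Big| .
\]

\begin{lemma}\label{lem:mass}
For every density $f$, the variable $T\in(0,N)$ has a density bounded by $Ce^{-t/4}$, and $\E[\log T]=\psi(k)+O(1/N)$. Moreover, almost surely,
\begin{equation}\label{eq:Rbound}
|R|\le\Delta+\frac{(T+k+1)^2}{T}\Big(\frac T{S_x}+\frac T{S_y}\Big).
\end{equation}
\end{lemma}

In particular, whenever $I(X;Y)<\infty$,
\begin{equation}\label{eq:bias}
\E[\hI]-I(X;Y)=\E[R]+O(1/N).
\end{equation}

\bigskip\noindent
{\bf Overlaps.} For each $q\in\{d_x,d_y,d\}$, partition the unit sphere of $\reals^q$ into at most $\gamma$ sets of diameter at most $1/2$, where $\gamma$ depends only on the dimensions. The cones over these sets partition $\reals^q$, once the origin is assigned to one of them. If $u=se$ and $v=te'$ lie in the same cone, with unit vectors $e,e'$ and $0\le s\le t$, then $\|u-v\|\le s\|e-e'\|+(t-s)\le t$. Thus
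\begin{equation}\label{eq:cone}
\|u-v\|\le\max\{\|u\|,\|v\|\}\qquad\text{for $u,v$ in the same cone.}
\end{equation}
This yields the following form of Stone's lemma \cite{Stone}. Points are always counted with multiplicity.

\begin{lemma}\label{lem:stone}
Take finitely many points of $\reals^q$. Suppose that some of them each carry a closed ball, centered at that point and containing at most $m$ of the points. Then no point of $\reals^q$ lies in more than $\gamma m$ of the balls.
\end{lemma}

Both lemmas are proved in Section \ref{sec:toolproofs}.

\section{Related Work}\label{sec:related}

The closest work is \cite{GOV}, from which we take the statement, the assumptions and the variants of the estimator. The observation that $n_x-k$ is conditionally binomial is also theirs, and we rederive it. Their proof goes on to use Poisson approximation, Bernstein's inequality, the delta method and case analyses of covariances, none of which is needed here. Zhao and Lai \cite{ZL} obtain rates for the untruncated KSG estimator for everywhere smooth densities that may approach zero, again through three entropy estimators. Their class of densities differs from that of Assumption \ref{ass}, and we do not recover their rates.

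Gao, Kannan, Oh and Viswanath \cite{GKOV} study a version of KSG for discrete-continuous mixtures, with $k\to\infty$. As we do, they compare each summand directly with $\lambda$. They also bound the variance by using cones to control the effect of a single sample. Gorle and Weissman \cite{GW} use the same argument for fixed $k$, summing over marginal ranks, in their study of nearly deterministic Gaussian channels. Section \ref{sec:var} is this known argument, written so as to allow truncation and ties, and we claim no novelty for it.

The identity for $\E[\log T]$ is classical and underlies the derivation in \cite{KSG}. Splitting off $\log T$ and comparing $f^\rho$ with $f$ is the standard route for the KL estimator; see Biau and Devroye \cite{BD}, Jiao, Gao and Han \cite{JGH}, and Devroye and Gy\"orfi \cite{DG}. These works control $f^\rho$ by maximal inequalities. Devroye and Gy\"orfi also exhibit a density of finite entropy for which the KL estimator diverges in probability, so Theorem \ref{thm:cons} is not a consequence of KL consistency.

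The change of measure \eqref{eq:change} is a standard information-spectrum inequality \cite{Han}, and the covering step in Lemma \ref{lem:osc} is the usual projection estimate for Hausdorff measure. To our knowledge, the new elements are the grid argument of Lemmas \ref{lem:tail} and \ref{lem:grid}, the resulting Theorem \ref{thm:cons}, and the use of the single bound \eqref{eq:Rbound} for both consistency and rate.

\section{Proof of Theorem \ref{thm:cons} on consistency}\label{sec:cons}

By Theorem \ref{thm:var}, whose proof is independent of this section, and the Borel--Cantelli lemma, $\hI-\E[\hI]\to0$ almost surely and in mean square. By \eqref{eq:bias}, it remains to show that $\E[R]\to0$.

Almost surely every ball around $Z$ has positive probability, so $\rho\to0$. The Lebesgue differentiation theorem states that an integrable $g$ satisfies $g^r(v)\to g(v)$ as $r\to0$, for almost every $v$. Applying it to $f$, $f_X$ and $f_Y$, we get almost surely
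\[
\Delta\to0,\qquad
\frac T{S_x}=\frac{c_d\,\rho^{d_y}f^\rho(Z)}{c_{d_x}f_X^\rho(X)}\to0,\qquad
\frac T{S_y}\to0 .
\]
By Lemma \ref{lem:mass}, $T$ and $1/T$ are bounded in probability. So \eqref{eq:Rbound} shows that $R\to0$ in probability. The next lemma supplies uniform integrability.

\begin{lemma}\label{lem:tail}
For every density $f$ and every $t\ge1$,
\[
\Pr\Big(\Big|\log\frac{n_xn_y}{N}\Big|>3\log t\Big)
\le\frac{C}{\sqrt t}+\Pr\big(\lambda(Z)>\tfrac12\log t\big).
\]
\end{lemma}

With $s=3\log t$, the right side is $Ce^{-s/6}+\Pr(6\lambda(Z)>s)$. This does not depend on $N$, and it is integrable over $s>0$ because $I(X;Y)<\infty$. By \eqref{eq:phi} we have $|\iota+\log(n_xn_y/N)|\le C$. Hence $\iota$ is uniformly integrable over $N$, and so is $\E[\iota\mid Z,\rho]$. The same holds for $\log T$ by Lemma \ref{lem:mass}, and therefore for $R$ by \eqref{eq:R}. Thus $\E[R]\to0$. \qed

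\subsection{Proof of Lemma \ref{lem:tail}}

Let $n_{xy}$ be the number of pairs $(j,l)\in\{2,\dots,N\}^2$ with $(X_j,Y_l)\in B(Z,\rho)$. The event in the lemma is contained in the union of
\[
A_1=\{n_{xy}>tN\},\quad
A_2=\{n_xn_y\le N/t\},\quad
A_3=\{n_{xy}\le tN,\ n_xn_y>t^3N\}.
\]
For KSG a ball is the product of its projections, so $n_{xy}=n_xn_y$ and $A_3$ is empty.

\medskip\noindent
$A_1$: Almost surely there are no ties, so each ball $B(Z_i,\rho_i)$ contains $k+1$ samples. By Lemma \ref{lem:stone}, each of the $N^2$ points $(X_j,Y_l)$ lies in at most $\gamma(k+1)$ of these $N$ balls. By symmetry $\E[n_{xy}]\le\gamma(k+1)N$, and hence $\Pr(A_1)\le\gamma(k+1)/t$.

\medskip
For the other two events we change measure. Let $\Q$ be the law of the data when $Z_1$ is drawn from $f_Xf_Y$ and the other samples are unchanged. Since $d\Pr/d\Q=e^{\lambda(Z_1)}$, every event $A$ satisfies
\begin{equation}\label{eq:change}
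\Pr(A)\le\Pr\big(\lambda(Z)>\tfrac12\log t\big)+\sqrt t\;\Q(A).
\end{equation}
So it suffices to prove that $\Q(A_2\cup A_3)\le C/t$.

Draw $N+1$ samples from $f$, and form the grid of all $(N+1)^2$ points $(X_j,Y_l)$. For $j\ne l$, consider the data set consisting of $(X_j,Y_l)$ followed by the $N-1$ samples other than $Z_j$ and $Z_l$. It has law $\Q$. Let $B_{jl}$ be the $k$-NN ball of its first point, and say that $A$ \emph{marks} $B_{jl}$ if this data set belongs to $A$. The expected number of marked balls is then $N(N+1)\,\Q(A)$.

\medskip\noindent
$A_2$: A marked ball contains at most $(n_x+2)(n_y+2)\le9n_xn_y\le9N/t$ grid points, where the counts refer to its own data set. By Lemma \ref{lem:stone} applied to the grid, each of the $N+1$ samples lies in at most $9\gamma N/t$ marked balls. Every ball contains a sample, so at most $9\gamma N(N+1)/t$ balls are marked. Thus $\Q(A_2)\le9\gamma/t$. This finishes the proof for KSG.

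\medskip\noindent
$A_3$: For BI-KSG we need to know that a Euclidean ball rarely holds far fewer grid points than the product of its projections.

\begin{lemma}\label{lem:grid}
In a grid $\{(x_j,y_l):1\le j,l\le n\}$, suppose that some points $w=(x,y)$ each carry a Euclidean ball $B(w,r_w)$ containing at most $m$ grid points. Put $B^*_w=B(x,r_w)\times B(y,r_w)$. Then for every $M>0$, at most $Cn^2\sqrt{m/M}$ of the sets $B^*_w$ contain more than $M$ grid points.
\end{lemma}

A ball marked by $A_3$ contains at most $tN+(N+1)^2-(N-1)^2\le5tN$ grid points, while the product of its projections contains more than $t^3N$. By Lemma \ref{lem:grid}, at most $C(N+1)^2/t$ balls are marked. Thus $\Q(A_3)\le C/t$. \qed

\subsection{Proof of Lemma \ref{lem:grid}}

It suffices to count the sets $B_w^*$ that contain more than $M$ and at most $2M$ grid points, and then sum the bounds for $M,2M,4M,\dots$. We show that any point lies in at most $C\sqrt{mM}$ such sets. Counting their incidences with the $n^2$ grid points then bounds their number by $Cn^2\sqrt{mM}/M$, as required.

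Translate the given point to the origin. Classify the centers $w=(x,y)$ of the sets containing it by the cones of $w$, $x$ and $y$, and by which of $\|x\|,\|y\|$ is larger. There are at most $2\gamma^3$ classes. Fix a nonempty class $\cK$, and assume by symmetry that $\|y\|\le\|x\|$ on $\cK$. Note that $\|x\|\le r_w$, since $0\in B_w^*$.

Let $J$ and $L$ be the sets of indices $j$ and $l$ that occur in $\cK$. If $w\in\cK$ has the largest $\|x\|$, then by \eqref{eq:cone} the set $B_w^*$ contains every $(x_j,y_l)$ with $j\in J$ and $l\in L$. Hence $|J||L|\le2M$.

Next, for $\theta\ge0$ let $\cK_\theta=\{(x,y)\in\cK:\|y\|\le\theta\le\|x\|\}$. We claim that $|\cK_\theta|\le m$. Let $w=(x,y)$ be a member of largest norm and $w'$ any member. From $\|y\|\le\theta\le\|w'\|$ and $\|y\|\le\|w\|/\sqrt2$ we get $\|y\|^2\le\frac34\|w\|\|w'\|$. Since $w$ and $w'$ share a cone, $\langle w,w'\rangle\ge\frac78\|w\|\|w'\|$. Therefore
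\[
\|w-w'\|^2\le\|w\|^2-\tfrac34\|w\|\|w'\|\le\|w\|^2-\|y\|^2=\|x\|^2\le r_w^2 .
\]
So $\cK_\theta\subseteq B(w,r_w)$, which proves the claim.

Finally, list $J$ in nondecreasing order of $\|x_j\|$, and take $\theta=\|x_j\|$ for every $b^{\rm th}$ entry. These sets $\cK_\theta$ cover at most $m|J|/b$ points. For a fixed $l\in L$, the indices $j$ with $\|x_j\|\ge\|y_l\|$ form a final segment of the list. A point $(x_j,y_l)\in\cK$ is covered unless $j$ is among the first $b-1$ entries of that segment. Choosing $b=\lceil\sqrt{m|J|/|L|}\,\rceil$ gives
\[
|\cK|\le m|J|/b+(b-1)|L|\le2\sqrt{m|J||L|}\le2\sqrt{2mM}.
\]
Summing over the classes completes the proof. \qed

\section{Proof of Theorem \ref{thm:bias} on the bias}\label{sec:bias}

For $c<C_0$, Assumption \ref{ass}.$(ii)$ gives $\Pr(f(Z)\le c)\le C_ce^{-(C_0-c)b}$, which tends to $0$ as $b\to\infty$. So $f(Z)\ge C_0$ almost surely, and $\{f>0\}$ has volume at most $1/C_0$. By Assumption \ref{ass}.$(i)$ it follows that $C_0/C_f^2\le e^{\lambda(Z)}\le C_e^2/C_0$, so $\lambda(Z)$ is bounded. Smoothness enters only through the next lemma.

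\begin{lemma}\label{lem:osc}
Under Assumption \ref{ass}, let $g\in\{f,f_X,f_Y\}$ and $0<a\le1$. Then $\omega_g=\sup_{0<r\le a}|g^r-g|$ satisfies $\int\omega_g\le Ca$.
\end{lemma}

Take $a=\big(10\log N/(c_dC_0N)\big)^{1/d}$, with $N$ so large that $a\le\min\{1,a_N\}$. Define
\[
\eta=\frac{\omega_f(Z)}{f(Z)}+\frac{\omega_{f_X}(X)}{f_X(X)}+\frac{\omega_{f_Y}(Y)}{f_Y(Y)},\qquad
G=\Big\{\eta\le\frac12,\ \ \frac1N\le T\le4\log N\Big\}.
\]
Lemma \ref{lem:osc} gives $\E[\eta]\le Ca$. With the density bound for $T$, this yields $\Pr(G^c)\le Ca+C/N\le Ca$.

On $G$ we have $\rho\le a$, since otherwise $T\ge Nc_da^df^a(Z)\ge Nc_da^dC_0/2=5\log N$. Hence $\Delta\le2\eta$ on $G$. The bound on the conditional densities gives $T/S_x\le C_ec_{d_y}\rho^{d_y}\le Ca$ there, and likewise $T/S_y\le Ca$. By \eqref{eq:Rbound},
\[
\E\big[|R|\,\ind_G\big]\le2\E[\eta]+Ca\int_{1/N}^\infty\frac{(t+k+1)^2}{t}\,e^{-t/4}\,dt\le Ca\log N .
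\]
Off $G$ we use \eqref{eq:R}, which always gives $|R|\le C\log N+|\log T|\,\ind\{T<1/N\}$. Therefore
\[
\E\big[|R|\,\ind_{G^c}\big]\le C\,\Pr(G^c)\log N+C\int_0^{1/N}|\log t|\,dt\le Ca\log N .
\]
By \eqref{eq:bias}, the bias of $\hI$ is $O(a\log N)$, which is the claimed rate. Truncation has no effect on $\iota$ on the event $G$, so $|\E[\hI]-\E[\hI_{\rm t}]|\le C\,\Pr(G^c)\log N\le Ca\log N$ as well. \qed

\subsection{Proof of Lemma \ref{lem:osc}}

Write $D_hg(v)=g(v+h)+g(v-h)-2g(v)$. We first show that
\begin{equation}\label{eq:second}
\int|D_hg(v)|\,dv\le C\|h\|\qquad\text{for }0<\|h\|\le1 .
\end{equation}

Let $g=f$. Cover $\Sigma$ by sets $U_j$ of Euclidean diameter $\epsilon_j\le\|h\|_2$ with $\sum_j\epsilon_j^{d-1}\le C_g+1$. The points $z$ for which the segment $[z-h,z+h]$ meets $U_j$ lie in a box with one side $3\|h\|_2$, parallel to $h$, and all other sides $\epsilon_j$. So the points whose segment meets $\Sigma$ lie in a set of volume at most $3(C_g+1)\|h\|_2$. On this set we use $|D_hf|\le2C_a$, which holds almost everywhere.

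For all other $z$, Taylor's theorem along the segment gives $|D_hf(z)|\le C_d\|h\|_2^2$. Moreover $D_hf$ vanishes outside three translates of $\{f>0\}$, whose total volume is at most $3/C_0$. This proves \eqref{eq:second} for $f$. It follows for $f_X$ because $D_uf_X(x)=\int D_{(u,0)}f(x,y)\,dy$, and in the same way for $f_Y$.

Now let $g$ be defined on $\reals^q$. Since balls are symmetric, every $r\le a$ satisfies
\[
|g^r(v)-g(v)|=\frac1{2c_qr^q}\Big|\int_{\|h\|\le r}D_hg(v)\,dh\Big|
\le\frac1{2c_q}\int_{\|h\|\le a}\frac{|D_hg(v)|}{\|h\|^q}\,dh .
\]
The right side does not depend on $r$. Integrating over $v$ and using \eqref{eq:second}, we obtain $\int\omega_g\le C\int_{\|h\|\le a}\|h\|^{1-q}\,dh\le Ca$. \qed

\section{Proof of Theorem \ref{thm:var} on the variance}\label{sec:var}

McDiarmid's inequality \cite{McD} states the following. If a function $F$ of $N$ independent variables changes by at most $c$ whenever one variable is changed, then $\Pr(|F-\E[F]|>\varepsilon)\le2\exp\{-2\varepsilon^2/(Nc^2)\}$. Integrating this tail gives $\V[F]\le Nc^2$.

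It therefore suffices to show that replacing $Z_1$ by any point $Z_1'$ changes $N\hI$ and $N\hI_{\rm t}$ by at most $C\log N$. Primes denote quantities after the replacement. Each summand is at most $C\log N$ in absolute value, which takes care of $i=1$. For $i\ne1$ there are two cases.

\begin{enumerate}
\item $\rho_i'\ne\rho_i$. If $\rho_i'<\rho_i$, then $B(Z_i,\rho_i')$ contains $Z_1'$ and at most $k$ of the original samples, counting its center. By Lemma \ref{lem:stone} there are at most $\gamma k$ such $i$. Exchanging the two data sets gives the same count for $\rho_i'>\rho_i$. These summands contribute at most $C\log N$.

\item $\rho_i'=\rho_i$. The truncation indicator is unchanged, and each count moves by at most one. If $n_{x,i}$ increases, then $B(X_i,\rho_i)$ contains $X_1'$ and exactly $m_i=n_{x,i}+1$ of the original points $X_j$. By \eqref{eq:phi}, $\varphi(n_{x,i})$ moves by at most $2/m_i$. By Lemma \ref{lem:stone} in $\reals^{d_x}$, the $s^{\rm th}$ smallest of these numbers $m_i$ is at least $s/\gamma$. The total change is thus at most $\sum_{s\le N}2\gamma/s\le C\log N$. Decreases are handled by exchanging the two data sets, and the counts $n_{y,i}$ are handled in the same way. \qed
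\end{enumerate}

\section{Proofs of Lemmas \ref{lem:mass} and \ref{lem:stone}}\label{sec:toolproofs}

\subsection{Proof of Lemma \ref{lem:mass}}

Given $Z$, the $N-1$ distances $\|Z_j-Z\|$ are i.i.d.\ with a continuous distribution function, whose value at $\rho$ is $T/N$. So $T/N$ is the $k^{\rm th}$ smallest of $N-1$ independent uniform variables, and has the ${\rm Beta}(k,N-k)$ law. Hence $\E[\log T]=\psi(k)+\log N-\psi(N)=\psi(k)+O(1/N)$. The density of $T$ on $(0,N)$ is at most
\[
t^{k-1}(1-t/N)^{N-k-1}\le t^{k-1}e^{-t/2}\le Ce^{-t/4}.
\]

From here on, expectations are conditional on $Z$ and $\rho$. The $k$ nearest neighbors all count towards $n_x$. Given their indices, the remaining $N-k-1$ samples are i.i.d.\ from $f$ conditioned to lie outside $B(Z,\rho)$. Thus
\[
n_x-k\sim{\rm Bin}(N-k-1,p),\qquad p=\frac{S_x-T}{N-T}\le\frac{S_x}{N}.
\]
By \eqref{eq:phi} and Jensen's inequality,
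\[
\E[\varphi(n_x)]-\log S_x\le\log\frac{S_x+k+1}{S_x}\le\frac{k+1}{S_x}.
\]

For the opposite direction, put $u=\E[1/n_x]\le1$. A variable $V\sim{\rm Bin}(n,p)$ satisfies $(n+1)p\,\E[1/(1+V)]=1-(1-p)^{n+1}$, so $(N-k)pu\le1$. Since
\[
S_x=T+(N-T)p\le T+k+(N-k)p,
\]
we get $S_xu\le1+(T+k)u$. In particular $u\le(T+k+1)/S_x$. Using \eqref{eq:phi} and $\log s\le s-1$,
\[
\log S_x-\E[\varphi(n_x)]\le S_xu-1\le(T+k)u\le\frac{(T+k+1)^2}{S_x}.
\]

Thus $|\E[\varphi(n_x)]-\log S_x|\le(T+k+1)^2/S_x$, and the same holds for $y$. Replacing $\varphi(n_x)$ and $\varphi(n_y)$ in \eqref{eq:def} by $\log S_x$ and $\log S_y$ gives
\[
\psi(k)+\log\frac{\kappa N}{S_xS_y}
=\psi(k)-\log T+\log\frac{f^\rho(Z)}{f_X^\rho(X)\,f_Y^\rho(Y)} .
\]
The last logarithm is within $\Delta$ of $\lambda(Z)$, which proves \eqref{eq:Rbound}. \qed

\subsection{Proof of Lemma \ref{lem:stone}}

Translate the point in question to the origin and fix a cone. Among the balls that contain the origin and have their center in this cone, choose one whose center $w$ has the largest norm. Its radius is at least $\|w\|$, so by \eqref{eq:cone} it contains the centers of all these balls. There are therefore at most $m$ of them in each of the $\gamma$ cones. \qed

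\end{document}
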